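# One Reflection Suffices: A Short Proof of Cross-Trajectory Consistency in ODE-based Diffusion Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

For Gaussian mixture data, probability flow trajectories started from independent noise nearly coincide after an orthogonal transformation. Zheng et al. proved this by splitting space along the span of the mixture means, estimating the two parts separately, and invoking Gaussian concentration of measure. We give a short proof that needs neither the splitting nor concentration of measure. Each trajectory stays near a multiple of its initial Gaussian vector, and one explicit reflection aligns two such vectors up to an error that is exactly a scalar normal variable. The argument yields the full theorem with explicit constants and removes its dependence on the dimension of the span of the means.

## 1 Introduction

Deterministic diffusion samplers turn noise into data by following the probability flow ordinary differential equation (PF-ODE) [8]. Different initial noises give different samples, yet the paths leading to them have almost the same shape [1, 2]. This is the motivation for reusing one time schedule, or one set of solver coefficients, across samples.

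Zheng et al. [11, Thm. 3.1] made this observation rigorous for Gaussian mixtures and based their LEAP solver on it. Their proof, the only one we know, passes through seven lemmas and a proposition. It follows the dynamics inside and outside the span of the means, aligns the outside components optimally, and applies the concentration inequality for Lipschitz functions of a Gaussian vector to each part.

Most of this work disappears if the alignment is chosen for its distribution rather than for its optimality. Given independent standard Gaussian vectors $\mathbf g$ and $\mathbf g'$, reflect $\mathbf g'$ in the line through $\mathbf g+\mathbf g'$. The remaining error is the component of $\mathbf g-\mathbf g'$ along that line. Since the sum and the difference are independent, this component has law $\mathcal N(0,2)$ in every dimension.

This paper contributes the following:

- A complete proof of cross-trajectory consistency from one integration, one reflection and the scalar normal tail bound.
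- A stronger bound, which has no term in the dimension $r$ of the span of the means. Asymptotic consistency therefore no longer requires $r=o(d)$.

## 2 Preliminary

***Diffusion of a Gaussian Mixture***. We use the setting of [11]. The data law on $\mathbb R^d$ is $\sum_{s=1}^S\pi_s\,\mathcal N(\boldsymbol\mu_s,\sigma_0^2\mathbf I)$ with $\sigma_0>0$, and

$$
U:=\operatorname{span}\{\boldsymbol\mu_1,\dots,\boldsymbol\mu_S\},\qquad r:=\dim U,\qquad R:=\max_s\|\boldsymbol\mu_s\|.
$$

For an integrable schedule $\beta:[0,T]\to(0,\infty)$, put

$$
\alpha_t:=\exp\Big(-\frac12\int_0^t\beta(\tau)\,d\tau\Big),\qquad \nu_t^2:=\alpha_t^2\sigma_0^2+1-\alpha_t^2 .
$$

By time $t$, the variance-preserving diffusion has scaled the data by $\alpha_t$ and added independent $\mathcal N(0,(1-\alpha_t^2)\mathbf I)$ noise. Its marginal is therefore

$$
p_t=\sum_s\pi_s\,\mathcal N(\alpha_t\boldsymbol\mu_s,\nu_t^2\mathbf I). \tag{1}
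$$

Differentiating this density gives

$$
\nabla\log p_t(\mathbf x)=\frac{\alpha_t\mathbf m_t(\mathbf x)-\mathbf x}{\nu_t^2},\qquad
\mathbf m_t(\mathbf x):=\sum_s\frac{\pi_s\,\mathcal N(\mathbf x;\alpha_t\boldsymbol\mu_s,\nu_t^2\mathbf I)}{p_t(\mathbf x)}\,\boldsymbol\mu_s . \tag{2}
$$

The vector $\mathbf m_t(\mathbf x)$ is a weighted average of the means, so $\|\mathbf m_t(\mathbf x)\|\le R$.

***Sampling Trajectories***. A trajectory is a solution, run backward from $\mathbf x_T$, of the PF-ODE

$$
\dot{\mathbf x}_t=-\tfrac12\beta(t)\big(\mathbf x_t+\nabla\log p_t(\mathbf x_t)\big). \tag{3}
$$

Solutions are absolutely continuous, and time derivatives are understood almost everywhere. The displacement of a trajectory is $\mathbf D_t:=\mathbf x_t-\mathbf x_T$. The alignment error of $M$ trajectories is

$$
\mathcal E:=\max_{1\le i,j\le M}\ \inf_{\mathbf H\in O(d)}\ \sup_{0\le t\le T}\big\|\mathbf D_t^{(i)}-\mathbf H\mathbf D_t^{(j)}\big\| .
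$$

In [11] the supremum is taken over a finite time grid, which can only make the error smaller.

## 3 Methodology

### 3.1 Aligning Generative Trajectories by a Reflection

We state the theorem and its asymptotic form, and then prove both in full. Appendix A recovers the finer constants of [11] and proves the low-dimensionality corollary.

**Theorem 3.1 (Cross-trajectory consistency).** *Let $\mathbf x_T^{(1)},\dots,\mathbf x_T^{(M)}$ be independent with law $p_T$, and let $\delta\in(0,1)$. With probability at least $1-\delta$,*

$$
\mathcal E\ \le\ |\sigma_0-\nu_T|\sqrt{8\log\frac M\delta}+4R\ \le\ \frac{2\sqrt2}{\alpha_T}\,\nu_T\sqrt{\log\frac M\delta}+4R. \tag{4}
$$

*In particular, the bound of [11, Thm. 3.1],*

$$
\mathcal E\le C_{T,1}\,\nu_T\Big(\sqrt r+\sqrt{\log\tfrac M\delta}\Big)+C_{T,2}\,R,
$$

*holds with $C_{T,1}=2\sqrt2/\alpha_T$ and $C_{T,2}=4$. These constants are determined by the schedule alone.*

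**Corollary 3.2 (Asymptotic consistency).** *Fix the schedule. If $\log M=o(d)$ and $R=o(\nu_T\sqrt d)$, then $\mathcal E/(\nu_T\sqrt d)\to0$ in probability as $d\to\infty$.*

*Proof.* By (1), we may realize the initial states as $\mathbf x_T^{(i)}=\nu_T\mathbf g^{(i)}+\alpha_T\boldsymbol\mu^{(i)}$, where the $\mathbf g^{(i)}$ are independent standard Gaussian vectors and each $\boldsymbol\mu^{(i)}$ is one of the means.

**Step 1: each trajectory stays within $R$ of $\nu_t\mathbf g$.** We drop the index $i$ and set $\lambda_t:=\alpha_t/\nu_t$. From $\dot\alpha_t=-\frac12\beta(t)\alpha_t$ and $\nu_t^2-1=(\sigma_0^2-1)\alpha_t^2$ we get

$$
\frac{\dot\nu_t}{\nu_t}=-\frac{\beta(t)}2\big(1-\nu_t^{-2}\big),\qquad
\nu_t\dot\lambda_t=-\frac{\beta(t)\alpha_t}{2\nu_t^2}<0 .
$$

Hence (2) and (3) say that $\frac{d}{dt}(\mathbf x_t/\nu_t)=\dot\lambda_t\,\mathbf m_t(\mathbf x_t)$. Integrating from $T$ gives

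$$
\frac{\mathbf x_t}{\nu_t}-\mathbf g=\lambda_T\boldsymbol\mu+\int_t^T|\dot\lambda_\tau|\,\mathbf m_\tau(\mathbf x_\tau)\,d\tau . \tag{5}
$$

The right side has norm at most $\lambda_TR+(\lambda_t-\lambda_T)R=\lambda_tR$. Thus $\|\mathbf x_t-\nu_t\mathbf g\|\le\alpha_tR\le R$. Using this at times $t$ and $T$,

$$
\big\|\mathbf D_t-(\nu_t-\nu_T)\mathbf g\big\|\le 2R\qquad(0\le t\le T). \tag{6}
$$

**Step 2: a reflection leaves a scalar Gaussian error.** Fix $i<j$, write $\mathbf g=\mathbf g^{(i)}$ and $\mathbf g'=\mathbf g^{(j)}$, and define, almost surely,

$$
\mathbf w:=\frac{\mathbf g+\mathbf g'}{\|\mathbf g+\mathbf g'\|},\qquad
\mathbf H:=2\mathbf w\mathbf w^\top-\mathbf I\in O(d),\qquad
Z_{ij}:=\langle\mathbf w,\mathbf g-\mathbf g'\rangle .
$$

Since $\mathbf g+\mathbf g'=\langle\mathbf w,\mathbf g+\mathbf g'\rangle\mathbf w$,

$$
\mathbf g-\mathbf H\mathbf g'=\mathbf g+\mathbf g'-2\langle\mathbf w,\mathbf g'\rangle\mathbf w=Z_{ij}\,\mathbf w . \tag{7}
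$$

The vectors $\mathbf g+\mathbf g'$ and $\mathbf g-\mathbf g'$ are jointly Gaussian and uncorrelated. So the unit vector $\mathbf w$ is independent of $\mathbf g-\mathbf g'\sim\mathcal N(0,2\mathbf I)$, and $Z_{ij}\sim\mathcal N(0,2)$.

**Step 3: a union bound.** By (6) and (7), for all $t$,

$$
\big\|\mathbf D_t^{(i)}-\mathbf H\mathbf D_t^{(j)}\big\|\le|\nu_t-\nu_T|\,|Z_{ij}|+4R. \tag{8}
$$

The pair $(j,i)$ is handled by $\mathbf H^{-1}$, and the pair $(i,i)$ by $\mathbf I$. With $u=\sqrt{8\log(M/\delta)}$, the normal tail bound gives

$$
\mathbb P\big(|Z_{ij}|>u\text{ for some }i<j\big)\le\binom M2\,2e^{-u^2/4}\le\delta^2\le\delta .
$$

The function $\nu_t$ is monotone with $\nu_0=\sigma_0$, so $|\nu_t-\nu_T|\le|\sigma_0-\nu_T|$. This proves the first inequality in (4). The second holds because $\sigma_0$ and $\nu_T$ both lie in $[0,\nu_T/\alpha_T]$.

For Cor. 3.2, divide (4) by $\nu_T\sqrt d$. The right side then tends to zero for each fixed $\delta$. ∎

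**Remark**. The proof never uses that there are finitely many means. With the sums in (1) and (2) replaced by integrals, it applies to any law supported in the centered ball of radius $R$ and convolved with $\mathcal N(0,\sigma_0^2\mathbf I)$.

The subspace $U$ has played no part so far. It enters only in the two low-dimensionality statements [11, Cors. 3.3 and 3.4], which can also be read off from (5). Let $Q$ be the orthogonal projection onto $U^\perp$.

**Corollary 3.3 (Low-dimensionality).** *The $i$-th trajectory lies in $U\oplus\operatorname{span}\{Q\mathbf x_T^{(i)}\}$, which has dimension at most $r+1$. For any unit vector $\mathbf e\in U^\perp$, some $\mathbf H_i\in O(d)$ fixes $U$ pointwise, sends $Q\mathbf x_T^{(i)}$ to $\|Q\mathbf x_T^{(i)}\|\mathbf e$, and carries this trajectory into the common subspace $U\oplus\operatorname{span}\{\mathbf e\}$.*

### 3.2 Comparison with the Original Argument

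Both proofs start from the standard formulas (1) and (2), and both end with a union bound. We also keep from [11] the idea of integrating the linear part of the ODE exactly and bounding $\mathbf m_t$ by $R$. The remaining ingredients differ as follows.

| | Zheng et al. [11] | This paper |
|---|---|---|
| Dynamics | Two projected equations, on $U$ and $U^\perp$ | One equation, (5) |
| Alignment | An optimal-alignment lemma and a block-diagonal matrix | The matrix $2\mathbf w\mathbf w^\top-\mathbf I$ |
| Random quantities | Gaussian norms in dimensions $r$ and $d-r$ | One $\mathcal N(0,2)$ variable per pair |
| Probabilistic input | Gaussian concentration of measure, used twice | The scalar normal tail bound |
| Term in $\sqrt r$ | Present | Absent |

The term in $\sqrt r$ arises in [11] because the noise inside $U$ is bounded by its norm instead of being aligned. Our reflection aligns all coordinates at once.

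## 4 Related Works

***Diffusion sampling dynamics***. Wang and Vastola [10] solved the PF-ODE for Gaussian data and used the solution to explain low-dimensional trajectories. Chen et al. [1, 2] documented the common shape of sampling paths. More recently, Chen et al. [3] studied approximate congruence for a single Gaussian with general covariance, through the variance of the Gram kernel of a trajectory. That calculation concerns a linear flow and does not cover mixtures. Our Step 1 is assembled from known ideas. Identity (5) is the data-prediction form of the exact solution underlying DPM-Solver++ [6], with the component variance absorbed into the noise level. Wan et al. [9] and Liu and Zuazua [5] use the fact that the denoiser is an average of data points to show that trajectories approach the convex hull of the data.

***Gaussian symmetry***. The matrix in Step 2 is the negative of a Householder reflection [4], and the independence of $\mathbf g+\mathbf g'$ and $\mathbf g-\mathbf g'$ is classical. Rotating a pair of Gaussian vectors to expose a conditionally normal scalar is also the mechanism of the Maurey–Pisier proof of Gaussian concentration [7], which integrates over a continuum of rotations. Identity (7) is elementary and may well be folklore. Our contribution is to use it for trajectory alignment, where it replaces both the optimal-alignment lemma and the concentration inequality.

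## 5 Conclusion

We proved cross-trajectory consistency from two facts: each trajectory stays within $R$ of the straight path $\nu_t\mathbf g$, and a reflection matches two such paths up to a scalar Gaussian error. The resulting bound contains that of [11] and depends on neither $d$ nor $r$. In both bounds, all bending of the trajectories is absorbed into the term in $R$. Explaining why the bends themselves look alike for mixture data will require an estimate at a finer scale.

## A Supplementary Proofs for Section 3.1

The proof of Thm. 3.1 does not rely on this appendix. Here we check that the same argument gives the explicit version of the theorem in [11, Appendix A], and we prove Cor. 3.3.

### A.1 Notations

Write (3) as $\dot{\mathbf x}_t=a_t\mathbf x_t+b_t\mathbf m_t(\mathbf x_t)$. By Step 1, $a_t=\dot\nu_t/\nu_t$ and $b_t=\nu_t\dot\lambda_t$. Following [11], define

$$
\Phi(t,\tau):=\exp\int_\tau^ta_v\,dv=\frac{\nu_t}{\nu_\tau},\qquad
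A_T:=\sup_t|\Phi(t,T)-1|=\frac{|\sigma_0-\nu_T|}{\nu_T},
$$

$$
B_T:=\sup_t\int_t^T\Phi(t,\tau)\,|b_\tau|\,d\tau=\sup_t\ \nu_t\int_t^T|\dot\lambda_\tau|\,d\tau .
$$

### A.2 The bound with finer constants

**Theorem A.1 (Refined version of Theorem 3.1).** *In the setting of Thm. 3.1, with probability at least $1-\delta$,*

$$
\mathcal E\le2\sqrt2\,A_T\nu_T\sqrt{\log\frac M\delta}+2A_T\alpha_TR+2B_TR. \tag{9}
$$

*Proof.* Multiply (5) by $\nu_t$ and subtract $\mathbf x_T-\nu_T\mathbf g=\alpha_T\boldsymbol\mu$. This gives

$$
\mathbf D_t-(\nu_t-\nu_T)\mathbf g=\Big(\frac{\nu_t}{\nu_T}-1\Big)\alpha_T\boldsymbol\mu+\nu_t\int_t^T|\dot\lambda_\tau|\,\mathbf m_\tau(\mathbf x_\tau)\,d\tau .
$$

So (6) holds with $(A_T\alpha_T+B_T)R$ in place of $2R$. Steps 2 and 3 then give (9). ∎

The explicit bound of [11] is obtained from (9) by enlarging $\log(M/\delta)$ to $\log(4M/\delta)$ and adding the nonnegative term $2A_T\nu_T\big(\sqrt r+\sqrt{2\log(2M/\delta)}\big)$.

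**Remark (The factor $1/\alpha_T$ is necessary).** Take $S=1$, $\boldsymbol\mu_1=0$, $d=1$, $M=2$ and $\delta=1/2$. Then $r=R=0$ and $x_t=\nu_tg$, so

$$
\mathcal E=|\sigma_0-\nu_T|\,\big||g^{(1)}|-|g^{(2)}|\big|,
$$

with the supremum attained at $t=0$. The last factor has a positive median, and $\sigma_0/\nu_T\to1/\alpha_T$ as $\sigma_0\to\infty$. Any $C_{T,1}$ valid for all $\sigma_0$ is therefore at least $c\,(1/\alpha_T-1)$, where $c>0$ is an absolute constant.

**Remark (A sign in [11]).** The formulas printed in [11] for $a_t$ and $b_t$ have signs opposite to those that follow from (3), and we have used the signs given by (3). The printed signs would turn $\Phi(t,\tau)$ into $\nu_\tau/\nu_t$. For $\sigma_0\le1$ the function $\nu_t$ is nondecreasing, so this only enlarges $A_T$ and $B_T$, and (9) implies the explicit bound exactly as printed. For $\sigma_0>1$ the printed signs would give $A_T<1$. The preceding example contradicts the resulting bound when $\alpha_T$ is small and $\sigma_0$ is large, so the correction is needed in general. The statement of [11, Thm. 3.1] is unaffected.

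### A.3 Proof of the low-dimensionality corollary

*Proof of Corollary 3.3.* The right side of (5) belongs to $U$. Hence

$$
Q\mathbf x_t^{(i)}=\nu_tQ\mathbf g^{(i)}=\frac{\nu_t}{\nu_T}\,\mathbf v,\qquad \mathbf v:=Q\mathbf x_T^{(i)},
$$

which proves the first claim. Let $\mathbf H_i$ be the reflection in the hyperplane with normal $\mathbf v-\|\mathbf v\|\mathbf e$, or the identity if that vector is zero. The normal lies in $U^\perp$, so $\mathbf H_i$ fixes $U$ pointwise. Since $\mathbf v$ and $\|\mathbf v\|\mathbf e$ have equal length, $\mathbf H_i\mathbf v=\|\mathbf v\|\mathbf e$. Thus $\mathbf H_i$ maps $U\oplus\operatorname{span}\{\mathbf v\}$ into $U\oplus\operatorname{span}\{\mathbf e\}$. ∎
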